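# Bi-Lipschitz feature maps for the Gromov–Hausdorff distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature map for finite metric spaces is bi-Lipschitz if distances between feature vectors agree with Gromov–Hausdorff distances up to a bounded factor, its distortion. The metric spaces with at most $n$ points were known to embed coarsely into Hilbert space. We prove that they have a bi-Lipschitz feature map into a Euclidean space of dimension $O(n^4\log^2 n)$, with distortion $O(n\sqrt{\log n})$. This distortion is optimal up to the factor $\sqrt{\log n}$, even in infinite dimension. We also prove that, in every norm, features of polynomial dimension must have polynomially large distortion.

**Contents.** 1. Introduction. 2. Background and notation. 3. Sampling the single linkage dendrogram. 4. Random sketches at a fixed scale. 5. Bi-Lipschitz feature maps. 6. Lower bounds. 7. Discussion.

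## 1. Introduction

In many learning problems each example is itself a finite metric space: a shape, a weighted graph, or the dendrogram returned by a clustering method. The points are unlabelled and their number varies between examples. Such examples can be compared with the Gromov–Hausdorff distance $d_{GH}$. See [CM] and [CCGMO]. Most learning algorithms take vectors as input, so the spaces are first sent to a Euclidean space by a feature map.

Such a map should keep close spaces close and distant spaces apart. Descriptors such as persistence diagrams have the first property [CCGMO] but not the second. The quantitative form of both is that, after rescaling,
$$d_{GH}(X,Y)\le \|F(X)-F(Y)\|\le \Delta\, d_{GH}(X,Y).$$
We then say that $F$ is *bi-Lipschitz*, with *distortion* at most $\Delta$. Maps of this kind are known for quotients of Euclidean space by finite groups [EB, CIM]. They are also known for subsets of Euclidean space [Ko] and for persistence diagrams [BG], when the number of points is bounded.

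Let $\mathcal M_n$ be the set of isometry classes of metric spaces with at most $n$ points, endowed with $d_{GH}$. The closest result to ours is due to Zava.

**Proposition 1.1** ([Za]). *The space $\mathcal M_n$ has asymptotic dimension $n(n-1)/2$ and embeds coarsely into a Hilbert space. The space of all finite metric spaces does not embed coarsely into a Hilbert space.*

Thus a bound on the number of points is necessary. A coarse embedding may collapse nearby spaces, and this result leaves open whether $\mathcal M_n$ has a bi-Lipschitz feature map at all. The constructions for group quotients do not apply directly, because $d_{GH}$ is not a minimum over relabellings. For instance, $\{0,\varepsilon,2\varepsilon,1\}$ and $\{0,\varepsilon,1,1+\varepsilon\}$ are close, although no bijection between them is nearly isometric.

We prove that $\mathcal M_n$ embeds into $\mathbb R^{O(n^4\log^2n)}$ with distortion $O(n\sqrt{\log n})$. See Theorem 5.3. Every embedding into a Hilbert space has distortion at least $\sqrt{n(n-1)/2}$, by Proposition 6.1. Changing the norm cannot remove the polynomial loss. In any normed space of dimension $D$, the distortion is at least of order $n^{1/4}/(\sqrt{\log n}\,\log 2D)$. See Theorem 6.3.

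At each scale we sample blocks of the single linkage dendrogram according to their lifetimes. This sample is unaffected by duplicating a point. We round the distances between sampled blocks at random, and use as features the square roots of the probabilities of the possible results.

Several ingredients are borrowed. Square roots of probabilities give a similar saving in [KORW]. Charging a scale to the growth of a local count is the principle of measured descent [KLMN]. The reduction of dimension at one scale follows [GK], and the periodic grouping of scales follows [As].

The paper is organized as follows. Section 2 fixes the notation. Section 3 defines the sample. Section 4 builds the features at one scale and bounds their total variation in speed over all scales. Section 5 assembles the feature map. Section 6 contains the lower bounds, and Section 7 discusses what remains open.

## 2. Background and notation

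A *correspondence* between finite metric spaces $X$ and $Y$ is a subset of $X\times Y$ that projects onto both factors. Its *error* is the maximum of $|d_X(x,x')-d_Y(y,y')|$ over its elements $(x,y),(x',y')$. Let $\rho(X,Y)$ be the least error of a correspondence. Then $d_{GH}=\rho/2$.

**Notation:** Fix $n\ge2$, and put $m=2n$, $N=m^2$ and $K=10^4N$. We write $[x]=\min\{1,\max\{0,x\}\}$. All constants in $O(\cdot)$ are absolute.

In Sections 2–5, $d$ is a pseudometric on a set $V$ with at most $m$ points. It *represents* the metric space obtained by identifying points at distance zero. A function of $d$ is *invariant* if it depends only on the isometry class of that space.

**Lemma 2.1.** *Let $X,Y\in\mathcal M_n$ and $\delta=\rho(X,Y)$. Then $X$ and $Y$ are represented by pseudometrics $d,d'$ on one set $V$, with $|V|\le m$ and $\|d-d'\|_\infty=\delta$.*

*Proof.* In an optimal correspondence, keep one pair for each point of $X$ and one for each point of $Y$. These pairs form an optimal correspondence $V$. Pull back the two metrics to $V$. ∎

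For $\delta=\|d-d'\|_\infty>0$, the *segment* from $d$ to $d'$ is $d_t=d+t(d'-d)/\delta$, $0\le t\le\delta$. Such paths are used in [MP] and [INT]. The *speed* of a function of $d$ is the norm of its derivative along a segment. Statements about speeds are meant for almost every $t$. We use repeatedly that a Lipschitz function has speed zero almost everywhere on each of its level sets.

The *spectrum* of $d$ is the list $0=s_0\le s_1\le\cdots\le s_{|V|^2-1}$ of its values on $V\times V$. The interval from $s_{i-1}$ to $s_i$ is the $i$-th *gap*, and its length is $\ell_i$. Each $s_i$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The gaps of positive length are invariant.

**Notation:** A *coin of parameter* $\theta\in[0,1]$ shows $1$ with probability $\sin^2(\pi\theta/2)$, and $0$ otherwise.

**Lemma 2.2.** *Suppose that an experiment tosses coins according to a fixed finite decision tree, and outputs a fixed function of the results. Suppose that the parameters are Lipschitz functions of $t$. Let $\Phi$ be the vector of square roots of the output probabilities. Then $\Phi$ is Lipschitz, and*
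$$\|\dot\Phi\|^2\le\frac{\pi^2}4\;\mathbb E\sum_{\text{coins tossed}}\dot\theta^{\,2}.$$

*Proof.* First let the output be the whole sequence of results. Then $\Phi=(\cos\alpha\cdot\Phi',\ \sin\alpha\cdot\Phi'')$, where $\alpha=\pi\theta/2$ belongs to the first coin and the unit vectors $\Phi',\Phi''$ belong to the two subtrees. Hence
$$\|\dot\Phi\|^2=\dot\alpha^2+\cos^2\alpha\,\|\dot\Phi'\|^2+\sin^2\alpha\,\|\dot\Phi''\|^2,$$
and induction gives the bound. Applying a function to the results replaces groups of coordinates by their Euclidean norms. This operation is $1$-Lipschitz. ∎

Only parameters strictly between $0$ and $1$ contribute to the sum. We call these coins *undecided*.

## 3. Sampling the single linkage dendrogram

For $\varepsilon\ge0$, two points lie in the same *$\varepsilon$-component* if they are joined by a chain with steps at most $\varepsilon$. These components form the single linkage dendrogram [CM].

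For a nonempty $A\subset V$, let $h(A)$ be the least $\varepsilon$ for which such chains inside $A$ connect $A$. Let $\operatorname{sep}(A)$ be the distance from $A$ to $V\setminus A$, with $\operatorname{sep}(V)=\infty$. Then $A$ is an $\varepsilon$-component exactly when $h(A)\le\varepsilon<\operatorname{sep}(A)$.

**Definition 3.1.** The **lifetime** of $A$ is $\operatorname{life}(A)=\max\{0,\operatorname{sep}(A)-h(A)\}$. A **block** is a set of positive lifetime.

Any two blocks are nested or disjoint, so a set of $p$ points contains fewer than $2p$ blocks. No block separates points at distance zero. For $A\ne V$, the lifetime is a $2$-Lipschitz function of $d$.

**Lemma 3.2.** *The blocks contained in a closed ball $B(v,R)$ have total lifetime at least $R$.*

*Proof.* Let $0=r_1<\dots<r_p$ be the distinct distances from $v$, and put $r_{p+1}=\infty$. If $r_{i+1}-r_i>\varepsilon$, then $B(v,r_i)$ is a union of $\varepsilon$-components. These balls increase strictly. Hence the number of $\varepsilon$-components contained in $B(v,R)$ is at least
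$$\#\{i:\ r_i\le R,\ r_{i+1}-r_i>\varepsilon\}.$$
Integrating over $\varepsilon\ge0$, the total lifetime is at least $\sum_{r_i\le R}(r_{i+1}-r_i)\ge R$. ∎

**Definition 3.3.** The **sample at scale $\sigma>0$** is the random family $S$ that includes each nonempty $A\subset V$ independently, by a coin of parameter
$$\theta_A(\sigma)=\min\left\{\left[60\sqrt m\left(\frac{\operatorname{life}(A)}\sigma-\frac1{8m}\right)\right],\ \left[2-\frac{\operatorname{diam}A}\sigma\right]\right\}.$$
It is **dense** if every point of $V$ is within $2\sigma$ of a member of $S$.

Only blocks of diameter less than $2\sigma$ can be sampled.

**Proposition 3.4.** *The sample is dense with probability at least $0.99$.*

*Proof.* Take a maximal set of points $v_a$ at mutual distances greater than $\sigma$. The balls $B_a=B(v_a,\sigma/2)$ are disjoint. It suffices that each of them contain a sampled block.

For a block $A\subset B_a$, put $y_A=\max\{0,\operatorname{life}(A)/\sigma-1/(8m)\}$, so that $\theta_A=[60\sqrt m\,y_A]$. Lemma 3.2 gives $\sum_Ay_A\ge1/4$. By Cauchy–Schwarz, $\sum_Ay_A^2\ge1/(32|B_a|)$. Now $\cos^2(\pi[y]/2)\le e^{-y^2}$ for $y\ge0$. So no block in $B_a$ is sampled with probability at most
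$$\exp\left(-\frac{3600\,m}{32|B_a|}\right)\le\frac{|B_a|}{100\,m}.$$
Summing over $a$ finishes the proof. ∎

An *entry* of $S$ is a pair $e=(A,B)\in S\times S$. Its *value* is $x_e=\max\{d(a,b):a\in A,\ b\in B\}$. There are at most $4N$ entries, and their values belong to the spectrum. If $v$ and $v'$ are within $2\sigma$ of $A$ and $B$ respectively, then
$$|d(v,v')-x_{(A,B)}|\le8\sigma. \tag{1}$$

Let $\nu_S(e,r)$ be the number of entries whose value is within $r$ of $x_e$. We say that $e$ is *doubling at scale $\sigma$* if $\nu_S(e,16\sigma)\ge2\nu_S(e,\sigma)$.

**Lemma 3.5.** *Let $S_j$ be the sample at scale $2^j$. Then*
$$\sum_{j\in\mathbb Z}\mathbb E\,\#\{\text{entries of }S_j\text{ doubling at scale }2^j\}=O(N\log N).$$

*Proof.* Put $U(S,r)=\sum_e\log_2\nu_S(e,r)$, so that $0\le U\le4N\log_2(4N)$. The $j$-th count is at most $U(S_j,2^{j+4})-U(S_j,2^j)$.

Claim: adding one block to $S$ changes $U(S,r)$ by $O(m\log N)$.

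The block adds at most $4m$ entries, which we insert one at a time. A new entry of value $x$ contributes at most $\log_2(4N)$ itself. It also raises the term of each old entry $e$ in $[x-r,x+r]$ by at most $1/(\nu_S(e,r)\ln2)$. In either half of this interval, $\nu_S(e,r)$ is at least the number of old entries in that half. So these increases total at most $2/\ln2$, and the claim follows.

The function $\theta_A(\sigma)$ is the minimum of a nonincreasing and a nondecreasing function. Couple all the samples by using one uniform random variable for each block. Then every block belongs to $S_j$ for an interval of indices $j$. Hence $\sum_j|S_j\triangle S_{j+4}|=O(m)$.

Now sum the bounds over any finite interval of indices. By the claim, replacing each $U(S_j,2^{j+4})$ by $U(S_{j+4},2^{j+4})$ costs $O(m^2\log N)$ in total. The new sum telescopes and is at most $4\max U$. ∎

## 4. Random sketches at a fixed scale

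We round the values of the entries by comparing them with thresholds. The thresholds are chosen at random so that only doubling entries fall close to them.

Call a real vector $y=(y_e)$ *light* if
$$\#\{e:|y_e|\le3\}\le\tfrac12\,\#\{e:|y_e|\le10\}.$$
Let $\beta(y)$ be the $\ell_\infty$ distance from $y$ to the set of light vectors with the same index set.

**Definition 4.1.** The **sketch of $d$ at scale $\sigma$** is produced as follows.

1. Draw the sample $S$ at scale $\sigma$.
2. Cut each gap $i$ by a coin of parameter $[\ell_i/\sigma-K]$. The cuts split the spectrum into *runs*, numbered from the left. Let run $r$ start at $a_r$ and end at $b_r$, and put $L_r=(b_r-a_r)/\sigma$. An entry $e$ with value in run $r$ has *position* $z_e=(x_e-a_r)/\sigma$.
3. For each run $r$ and each integer $0\le k<N(K+1)$, let $y=(z_e-k)$, indexed by the entries in run $r$. Open the *gate* $(r,k)$ by a coin of parameter $\min\{[1-\beta(y)],\,[L_r-k-1]\}$.
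4. For each entry $e$ and each open gate $(r,k)$ of its run, toss a coin of parameter $[z_e-k]$.

The sketch records the number of runs, the set of open gates, and an $S\times S$ array. For each entry, the array lists the number of its run and its results in step 4. The array is taken up to simultaneous permutations of rows and columns.

The possible sketches lie in a finite set $\Omega$ that depends only on $n$. Let $\Phi_\sigma(d)\in\mathbb R^\Omega$ be the unit vector of square roots of their probabilities. The sketch records neither names of blocks nor indices of gaps, so $\Phi_\sigma$ is invariant.

**Proposition 4.2.** *Along every segment, each $\Phi_\sigma$ is Lipschitz and*
$$\sum_{j\in\mathbb Z}4^j\|\dot\Phi_{2^j}\|^2=O(N\log N).$$

*Proof.* Fix $\sigma$ and a time $t_0$. Near $t_0$, only blocks of $d_{t_0}$ can be sampled, and only gaps of positive length at $t_0$ can be cut. The value of an entry moves continuously within the spectrum, so it cannot cross such a gap. Therefore Lemma 2.2 applies near $t_0$. We add up $\sigma^2\dot\theta^2$ over the undecided coins of each step and over all dyadic $\sigma$.

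*Step 1.* Each parameter has speed $O(\sqrt m/\sigma)$. The coin of $A$ is undecided only if $\sigma/(8m)<\operatorname{life}(A)<\sigma$ or $\sigma<\operatorname{diam}A<2\sigma$. This happens at $O(\log m)$ scales. There are fewer than $2m$ blocks, so the total is $O(N\log N)$.

In the remaining steps every parameter has speed at most $2/\sigma$. It therefore suffices to count undecided coins.

*Step 2.* Each gap is undecided at no more than one scale.

*Step 3.* Associate to the gate $(r,k)$ the window $[a_r+k\sigma,\,a_r+(k+1)\sigma]$. If the gate is undecided, then $L_r>k+1$, so the window lies inside the run. Moreover, either $L_r<k+2$, or $y$ is not light and so some $|y_e|\le3$. In both cases the whole window is within $4\sigma$ of the spectrum.

These windows have disjoint interiors, and uncut gaps are shorter than $(K+1)\sigma$. So the number of undecided gates is at most
$$\sum_{i:\ \ell_i<(K+1)\sigma}\min\{\ell_i/\sigma,\,8\}.$$
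Each gap contributes $O(\log K)$ over all scales.

*Step 4.* An entry $e$ has at most one undecided coin. Suppose it has one, at the gate $(r,k)$. Then $0<y_e<1$. Since the gate is open, there is a light $y'$ with $\|y-y'\|_\infty<1$. Entries within $\sigma$ of $x_e$ lie in the same run, so
$$\nu_S(e,\sigma)\le\#\{f:|y'_f|\le3\}\le\tfrac12\#\{f:|y'_f|\le10\}\le\tfrac12\nu_S(e,16\sigma).$$
Thus $e$ is doubling, and Lemma 3.5 bounds the expected total. ∎

The sketch forgets the lengths of the cut gaps. We now show that it loses little else.

**Notation:** Let $d,d',\delta$ be as in Lemma 2.1, and let $50\sigma\le\delta<100\sigma$. Primes refer to $d'$. We say that *the long gaps agree* if $|s_i-s'_i|\le\sigma$ whenever $\max\{\ell_i,\ell'_i\}\ge K\sigma$.

**Proposition 4.3.** *If the long gaps agree, then $\|\Phi_\sigma(d)-\Phi_\sigma(d')\|\ge0.8$.*

*Proof.* Suppose that one sketch can arise, with positive probability, from both $d$ and $d'$ with dense samples. Identify the two samples so that the arrays coincide. Each entry then has the same run number on both sides.

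Claim 1. Every entry satisfies $|z_e-z'_e|<10$.

Suppose that $z'_e\ge z_e+10$ for an entry in run $r$, and let $k=\lceil z_e\rceil$. The intervals $[k-3,k+3]$ and $[k+4,k+10]$ are disjoint. Both lie within $10$ of $k$ and of $k+7$. Choose the one containing no more positions for $d'$ than the other, and let $k^*$ be its centre.

For $d'$, the vector of the gate $(r,k^*)$ is light, and $k^*+2\le z'_e\le L'_r$. So this gate is open. At it, $e$ shows $1$ for $d'$ and $0$ for $d$, which is a contradiction. The other inequality is symmetric.

Claim 2. Every run satisfies $|a_r-a'_r|\le\sigma$.

By density and (1), some entry has value within $8\sigma$ of $b_r$. It lies in run $r$, because cut gaps are longer than $K\sigma$. The same holds for $d'$. Claim 1 therefore gives $|L_r-L'_r|\le18$.

We use induction, starting from $a_1=a'_1=0$. Suppose that the claim holds for a run $r$ other than the last. Then $|b_r-b'_r|\le19\sigma$. Let $i$ and $i'$ be the indices of the gaps cut after run $r$, for $d$ and $d'$ respectively.

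The point $b_r+K\sigma/2$ is interior to gap $i'$ of $d'$. It is also interior to gap $i$ of $d'$, since the two spectra differ by at most $\delta$ in each coordinate. Hence $i=i'$. As the long gaps agree, $|a_{r+1}-a'_{r+1}|=|s_i-s'_i|\le\sigma$. This proves the claim.

The two claims give $|x_e-x'_e|\le11\sigma$ for all $e$. Relate a point of $(V,d)$ to a point of $(V,d')$ when they are within $2\sigma$ of identified blocks. By (1), this correspondence has error at most $27\sigma<\delta$, which is impossible.

So the sketches that can arise from dense samples of $d$ have probability at least $0.99$ for $d$, and at most $0.01$ for $d'$. On these coordinates the distance is at least $\sqrt{0.99}-0.1>0.8$. ∎

**Lemma 4.4.** *There is a $1$-Lipschitz map $T:\mathbb R^\Omega\to\mathbb R^{O(N\log N)}$, of norm at most $2$ on the unit sphere, with the following property. If $\|\Phi_\sigma(d)-\Phi_\sigma(d')\|\ge0.8$, then $\|T\Phi_\sigma(d)-T\Phi_\sigma(d')\|\ge1/3$.*

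*Proof.* Number the blocks. The law of the sketch is determined by the following data.

- Discrete data: the size of $V$, the number of blocks, and for each pair of blocks an index in the spectrum carrying its value.
- Continuous data: the parameters $\theta_A$ and the numbers $\min\{\ell_i/\sigma,K+1\}$.

The truncation is harmless, since longer gaps are always cut. There are $N^{O(N)}$ choices of discrete data. The continuous data are $O(N)$ numbers in $[0,K+1]$.

Fix the discrete data and regard runs as intervals of indices. Arbitrary continuous data in the allowed ranges then define an experiment on a fixed tree of depth $N^{O(1)}$. Its parameters are $O(N)$-Lipschitz for the supremum norm. By Lemma 2.2, the set of all vectors $\Phi_\sigma(d)$ has a $0.01$-net of size $N^{O(N)}$.

The Johnson–Lindenstrauss lemma [JL] maps any $p$ points of a Euclidean space to $\mathbb R^{O(\log p)}$, multiplying each distance by a factor in $[1/2,1]$. Apply it to the net. By Kirszbraun's theorem [Ki], this $1$-Lipschitz map extends to a $1$-Lipschitz map $T$ on $\mathbb R^\Omega$. Translate $T$ so that it vanishes at a unit vector. Finally, $(0.8-0.02)/2-0.02>1/3$. ∎

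## 5. Bi-Lipschitz feature maps

It remains to measure the long gaps and to fit all scales into finitely many coordinates. For both purposes we use the curve
$$\gamma\big((k+u)/10\big)=\cos(\pi u/2)\,\mathbf e_k+\sin(\pi u/2)\,\mathbf e_{k+1},\qquad k=0,1,\dots,\quad 0\le u\le1,$$
where the $\mathbf e_k$ are orthonormal. It is a $5\pi$-Lipschitz curve of nonnegative unit vectors. On $[0,R]$ it uses at most $10R+2$ coordinates. Both $\gamma(s)$ and its one-sided derivatives are supported on the indices $k$ with $|k/10-s|\le1/10$.

For nonnegative unit vectors $\tau,\tau'$ and arbitrary vectors $a,b$,
$$\|\tau\otimes a-\tau'\otimes b\|^2\ge\tfrac12\|a-b\|^2. \tag{2}$$
Indeed, the left side is affine in $\langle\tau,\tau'\rangle\in[0,1]$, and the inequality holds at both endpoints.

**Proposition 5.1.** *There is an invariant map $G$ into $\mathbb R^{O(N^2)}$ that is $O(\sqrt N)$-Lipschitz along segments and has the following property. If $\|d-d'\|_\infty=\delta>0$ and $\ell_i\ge100N\delta$, then $\|G(d)-G(d')\|\ge|s_i-s'_i|/3$.*

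*Proof.* Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,4]$ and vanishes outside $(3/4,6)$. Put $\eta_j=2^j/N$. For a gap with $\ell_i>0$, let $\varphi_i\in(\mathbb R^2)^3$ have the components
$$\sum_{j\equiv c\ (\mathrm{mod}\ 3)}\chi(\ell_i/2^j)\,\eta_j\big(\cos(s_i/\eta_j),\ \sin(s_i/\eta_j)\big),\qquad c=0,1,2.$$
Each sum has at most one nonzero term. So $\|\varphi_i\|=O(\ell_i/N)$, and $\varphi_i$ has speed $O(1)$. Define
$$\lambda_i=\sum_{k<i}[\ell_k/\ell_i],\qquad\mu_i=\sum_{k>i}[\ell_k/\ell_i],\qquad G=\sum_{i:\ \ell_i>0}\gamma(\lambda_i)\otimes\gamma(\mu_i)\otimes\varphi_i.$$
Gaps of length zero play no role, so $G$ is invariant.

The numbers $\lambda_i,\mu_i$ lie in $[0,N]$ and have speed at most $4N/\ell_i$. Hence each summand, extended by zero where $\ell_i=0$, is $O(1)$-Lipschitz.

Suppose $\ell_k\ge\ell_i>0$. Then $\lambda_i\ge\lambda_k+1$ if $k<i$, and $\mu_i\ge\mu_k+1$ if $k>i$. Thus the points $(\lambda_i,\mu_i)$ are $1$-separated in $\ell_\infty$. It follows that the derivatives of the summands have disjoint supports, so $G$ has speed $O(\sqrt N)$.

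Now let $\ell_i\ge100N\delta$. Along the segment, $\lambda_i$ and $\mu_i$ move by less than $1/10$. Project onto the index pairs $(k,k')$ for which $(k,k')/10$ is within $1/4$ of $(\lambda_i,\mu_i)$ in $\ell_\infty$. For both $d$ and $d'$, this keeps exactly the $i$-th summand.

Choose $j$ with $3/2\le\ell_i/2^j<3$. Then $\chi(\ell_i/2^j)=\chi(\ell'_i/2^j)=1$ and $|s_i-s'_i|\le\delta\le\eta_j$. Therefore $\|\varphi_i-\varphi'_i\|\ge|s_i-s'_i|/2$, and (2) completes the proof. ∎

Let $\psi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[2,K+2]$, and zero outside $(1,K+3)$. The *activity* of the scale $2^j$ is
$$u_j(d)=\max_{i,k}\psi\big(|s_i-s_k|/2^j\big).$$
It is invariant and has speed at most $2/2^j$.

**Lemma 5.2.** *For each $d$, only $O(N\log N)$ of the numbers $u_j(d)$ are positive. If the long gaps of $d$ and $d'$ agree at $\sigma=2^j$, then $u_j(d)=1$ or $u_j(d')=1$.*

*Proof.* Suppose that $u_j>0$, with the maximum attained at $s_i,s_k$. The longest gap between them has length between $2^j/N$ and $(K+3)2^j$. Each gap lies in this range for $O(\log N)$ indices $j$.

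For the second assertion, we may assume by symmetry that $d(v,v')=d'(v,v')+\delta$ for some pair. Write $d(v,v')=s_p$. Let $i\le p$ be the largest index with $\ell_i\ge K\sigma$, or $i=0$ if there is none.

We have $d'(v,v')\ge s_i-\sigma$. This is trivial for $i=0$. Otherwise $d'(v,v')\ge s_i-\delta>s_{i-1}+\delta\ge s'_{i-1}$, and so $d'(v,v')\ge s'_i\ge s_i-\sigma$.

It follows that $s_p-s_i\ge\delta-\sigma\ge2\sigma$. The gaps $i+1,\dots,p$ are shorter than $K\sigma$. So the first $s_k\ge s_i+2\sigma$ is at most $s_i+(K+2)\sigma$, and $u_j(d)=1$. ∎

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there is a map $F:\mathcal M_n\to\mathbb R^D$, with $D\le Cn^4\log^2n$, such that for all $X,Y\in\mathcal M_n$,*
$$d_{GH}(X,Y)\le\|F(X)-F(Y)\|_2\le Cn\sqrt{\log n}\;d_{GH}(X,Y).$$

*Proof.* Define
$$w_j=[2u_j-1],\qquad\kappa_j=\sum_{k\ge j}[2u_k],\qquad\Psi_j=(1,T\Phi_{2^j}),\qquad H_j=2^jw_j\,\gamma(\kappa_j)\otimes\Psi_j.$$
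Then $\|\Psi_j\|\le3$. The counter $\kappa_j$ is $O(N\log N)$ and has speed at most $8/2^j$. Moreover,
$$w_j>0\quad\Longrightarrow\quad\kappa_j\ge\kappa_k+1\ \text{ for all }k>j. \tag{3}$$
Put
$$F_c=\sum_{j\equiv c\ (\mathrm{mod}\ 11)}H_j,\qquad F=(G,F_0,\dots,F_{10}).$$
For each $d$ these sums are finite. The map $F$ is invariant and has $O(N^2\log^2N)$ coordinates. Let $X\ne Y$, and take $d,d',\delta$ from Lemma 2.1.

Claim 1. $\|F(d)-F(d')\|=O(\delta\sqrt{N\log N})$.

Restrict the sums to a finite set of indices containing all terms that are nonzero at $d$ or $d'$. Along the segment, $\dot H_j=0$ where $w_j=0$. Elsewhere $\|\dot H_j\|\le O(1)+2^j\|\dot\Phi_{2^j}\|$.

By (3), the nonzero derivatives have disjoint supports. By Lemma 5.2, there are $O(N\log N)$ of them. Proposition 4.2 now bounds the sum of their squared norms by $O(N\log N)$. Integrating and adding the bound for $G$ proves the claim.

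Claim 2. $\|F(d)-F(d')\|\ge\delta/2000$.

Choose $\sigma=2^j$ with $50\sigma\le\delta<100\sigma$. Then $K\sigma>100N\delta$. If the long gaps do not agree, Proposition 5.1 gives $\|G(d)-G(d')\|\ge\sigma/3$, and we are done.

Suppose that they agree. By Lemma 5.2, we may assume $w_j(d)=1$. Put $w=w_j(d')$, $a=T\Phi_\sigma(d)$ and $b=T\Phi_\sigma(d')$. By Proposition 4.3 and Lemma 4.4,
$$\tfrac13\le\|a-b\|\le\|a-wb\|+2(1-w)\le\sqrt5\,\|(1,a)-w(1,b)\|.$$
So (2) gives $\|H_j(d)-H_j(d')\|\ge\sigma/10$.

For $k\ge j+11$ we have $|\kappa_k(d)-\kappa_k(d')|\le800/2^{11}<1/2$. By (3), both of these counters are at most $\kappa_j(d)-1/2$. If $w>0$, they are also at most $\kappa_j(d')-1/2$. Hence $H_k(d)$ and $H_k(d')$ are orthogonal to $H_j(d)-H_j(d')$.

The terms with $k\le j-11$, for $d$ and $d'$ together, have total norm at most $12\cdot2^{j-11}<\sigma/100$. Thus the component $F_c$ with $c\equiv j$ separates $d$ from $d'$ by at least $\sigma/20$. This proves the claim.

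Since $N=4n^2$ and $\delta=2d_{GH}(X,Y)$, the map $1000F$ has the required properties. ∎

**Corollary 5.4.** *Every $1$-Lipschitz function $f:\mathcal M_n\to\mathbb R$ equals $g\circ F$ for a $1$-Lipschitz function $g:\mathbb R^D\to\mathbb R$. Conversely, $g\circ F$ is $O(n\sqrt{\log n})$-Lipschitz for every $1$-Lipschitz $g$.*

*Proof.* Take $g(y)=\inf_X\{f(X)+\|y-F(X)\|\}$ and apply the two inequalities of Theorem 5.3. ∎

## 6. Lower bounds

The first bound uses the description of $\mathcal M_n$ near a generic space, which is due to Iliadis, Ivanov and Tuzhilin [IIT]. We include the argument.

**Proposition 6.1.** *Every bi-Lipschitz map from $\mathcal M_n$ into a Hilbert space has distortion at least $\binom n2^{1/2}$, and the target has dimension at least $\binom n2$.*

*Proof.* Put $p=\binom n2$. Take an $n$-point metric whose $p$ distances are distinct and lie in $(1,2)$. Between two sufficiently small perturbations of it, an optimal correspondence is a bijection preserving every unordered pair. So $(\mathcal M_n,\rho)$ contains an open ball of $\ell_\infty^p$.

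By Rademacher's theorem, a map of distortion $\Delta$ is differentiable somewhere on this ball. After rescaling, its derivative $A$ satisfies $\|y\|_\infty\le\|Ay\|\le\Delta\|y\|_\infty$. Thus $A$ is injective. Averaging over $y\in\{-1,1\}^p$ gives $\Delta^2\ge\sum_i\|A\mathbf e_i\|^2\ge p$. ∎

This argument gives no bound on distortion for other norms, such as $\ell_\infty$. For these we use a theorem of Naor.

**Proposition 6.2** ([Na]). *Let $(P_{ab})$ be a symmetric stochastic $M\times M$ matrix with second largest eigenvalue $\lambda<1$. Any points $y_1,\dots,y_M$ of a $D$-dimensional normed space satisfy*
$$\frac1{M^2}\sum_{a,b}\|y_a-y_b\|^2\le O\!\left(\frac{\log^2 2D}{(1-\lambda)^2}\right)\frac1M\sum_{a,b}P_{ab}\|y_a-y_b\|^2.$$

We apply it to the quotient of a discrete torus by a code, in the spirit of [KN]. The code is realized by automorphisms of a graph, using gadgets of the type introduced in [CFI].

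**Theorem 6.3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, every bi-Lipschitz map from $\mathcal M_n$ into a $D$-dimensional normed space has distortion at least*
$$\frac{c\,n^{1/4}}{\sqrt{\log n}\,\log 2D}.$$

*Proof.* Let $q\ge5$ be prime. Put $t=\lceil\log_2 4q\rceil$, $p=400tq^2$ and $k=tp$.

Claim 1. There is a linear map $\Gamma:\mathbb Z_q^p\to\mathbb Z_q^k$ such that each output is a sum of four inputs, and every nonzero $\xi\perp\operatorname{im}\Gamma$ has more than $q^2$ nonzero coordinates.

Choose the summands independently and uniformly. The probability that some $s\le q^2$ outputs use at most $2s$ distinct inputs is at most
$$\sum_{s=1}^{q^2}\binom ks\binom p{2s}\left(\frac{2s}p\right)^{4s}\le\sum_{s=1}^{q^2}\left(\frac{4e^3ks}{p^2}\right)^s<1.$$
Outside this event, any $1\le s\le q^2$ outputs use some input exactly once. They therefore cannot form the support of such a $\xi$. This proves the claim.

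We build a graph whose vertices are divided into classes. Take a copy of $\mathbb Z_q$, called a *register*, for each input and for the result of each of the $3k$ additions. In each input register, join $a$ to $a+1$. For each addition, also take a copy of $\mathbb Z_q^2$. Join its vertex $(a,b)$ to $a$ and $b$ in the registers of the two summands, and to $a+b$ in the register of the result. There are $O(q^4\log^2q)$ vertices.

Consider an automorphism $\pi$ preserving every class. It acts on each input register in one of $2q$ ways. This determines its action on all registers, since $\pi(a+b)=\pi(a)+\pi(b)$ at every addition. Conversely, translating the inputs by $u\in\mathbb Z_q^p$ extends to such an automorphism, which translates the outputs by $\Gamma u$.

For $z\in\mathbb Z_q^k$, give the vertex $a$ of the $i$-th output register the weight $\omega_z=|a-z_i|_q$, the cyclic distance. Give all other vertices weight $0$. Number the classes $1,\dots,Q$, let $\operatorname{cl}(v)$ be the number of the class of $v$, and put $H=q(Q+2)$. The space $X_z$ consists of the vertices and one further point $o$. Distinct vertices are at distance $H+q$ if adjacent and $H$ otherwise, and
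$$d(o,v)=H+q(\operatorname{cl}(v)+1)+\omega_z(v).$$
All nonzero distances lie in $[H,2H]$, so this is a metric. The isometry class of $X_z$ depends only on the coset $z+\operatorname{im}\Gamma$. Also, $\rho(X_z,X_{z+y})\le1$ for every $y\in\{-1,0,1\}^k$.

Claim 2. For each $z$, at least half of all $z'$ satisfy $\rho(X_z,X_{z'})>q/10$.

A correspondence of error at most $q/10$ is a bijection $\pi$. It fixes $o$, the only point with no other point within $H+3q/2$. It then preserves classes and adjacency. Comparing weights gives $|\pi(z_i)-z'_i|_q\le q/10$ in every output register. Hence the number of such $z'$ is at most
$$(2q)^p(q/5+1)^k\le(2q)^p\,2^{-k}q^k\le q^k/2.$$
This proves the claim.

Consider the walk on $\mathbb Z_q^k/\operatorname{im}\Gamma$ that adds a uniform element of $\{-1,0,1\}^k$. Its eigenvalues are
$$\prod_{i=1}^k\frac{1+2\cos(2\pi\xi_i/q)}3,\qquad\xi\perp\operatorname{im}\Gamma.$$
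A factor with $\xi_i\ne0$ has modulus at most $1-q^{-2}$. By Claim 1, the second largest eigenvalue is at most $1/e$. Proposition 6.2 and Claim 2 now show that an embedding of the spaces $X_z$ with distortion $\Delta$ satisfies $q=O(\Delta\log 2D)$.

Finally, Bertrand's postulate provides a prime $q$ of order $n^{1/4}/\sqrt{\log n}$ for which $X_z\in\mathcal M_n$. ∎

## 7. Discussion

A bound on the number of points is enough for Gromov–Hausdorff geometry to be represented by polynomially many Euclidean features. No bound on the diameter, or on the separation between points, is needed. The least Euclidean distortion lies between $\sqrt{n(n-1)/2}$ and $O(n\sqrt{\log n})$.

Three quantitative questions remain open. We do not know whether the factor $\sqrt{\log n}$ is necessary. The least dimension for this distortion lies between $\binom n2$ and $O(n^4\log^2n)$. For arbitrary norms of polynomial dimension, the exponent of the best distortion lies between $1/4$ and $1$.

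Our results concern the size and distortion of the representation, and we do not claim that $F$ can be evaluated in polynomial time. Encode graphs by distances $1$ and $2$. Nonisomorphic graphs are then at Gromov–Hausdorff distance at least $1/2$. So evaluating any map as in Theorem 5.3, to a small constant accuracy, decides graph isomorphism.
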